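# Guidance without Sparse Coefficients: Minimax Rates for the Contrast in High-Dimensional Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract** Guided Transfer Learning (Qu, n.d.) locates transferable coefficients by subtracting oracle estimates of a sparse target and a sparse source. This paper determines how well their contrast can be learned when such estimates are unavailable. The model is Gaussian, with unknown well-conditioned covariances, unknown noise levels of constant order, and a source vector of bounded length. The target has at most $s$ nonzero coefficients, with $s=p$ allowed, and the contrast has at most $h$. The covariance heterogeneity satisfies $C_\Sigma\le D$ for some $D\ge2$, and $Ch\log p\le n_0\le\min(n_1,s\log p)$. The minimax squared error for the contrast is of order
$$\frac{h\log p}{n_0}+\Delta^2,\qquad \Delta^2=\min\Big\{\frac{hD^2\log p}{n_1},\ \frac{s\log p}{n_1},\ 1\Big\},$$
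and the smallest signal that permits exact recovery of the transferable set is of order $\sqrt{\log p/n_0}+\Delta$. Both are attained in polynomial time. The lower bounds require $n_0$ and $\min(hD^2,s,n_1/\log p)$ to be at most $p^\gamma$ for some $\gamma<1/2$. A parallel rate is proved for $l_1$-bounded contrasts.

**Keywords** Covariate Shift; Minimax Lower Bound; Non-Sparse Regression; Transfer Learning

## 1 Introduction

Transfer learning for linear regression combines a small target sample of size $n_0$ with a large source sample of size $n_1$. A common strategy fits the source first and then estimates the contrast $\delta=\beta^{(0)}-\beta^{(1)}$ on the target (Bastani, 2021; Li et al., 2022). Guided Transfer Learning (GTL; Qu, n.d.) weights the second step by a zero-consistent estimate of $\delta$, called the guidance. Its goal is oracle transfer: recovery of the transferable set $\mathcal A=\{j:\delta_j=0\}$, together with asymptotically normal estimates of the other entries of $\delta$.

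The guidance is the demanding part of this scheme. Qu builds it from separate oracle estimates of $\beta^{(0)}$ and $\beta^{(1)}$, and Theorem 2 of that paper allows only $o(\sqrt{n_0})$ shared nonzero coefficients. The initial estimator analyzed by He et al. (2024b) similarly requires $n_0\gtrsim s^2\log p$. Thus the target must be learnable on its own before transfer begins. Transfer is most needed when this fails, and Qu's simulations include $s=125$ with $n_0\le40$.

Some methods for comparing two regressions avoid sparsity of the coefficients. Gao & Wang (2022) project out the common part, which requires $n_0+n_1>p$. Zhu & Bradic (2016) test $\delta=0$ under a sparsity condition on a matrix that compares the two covariances. Cho et al. (2025) estimate $\delta$ from differences of marginal correlations when the designs share a covariance. That approach is biased under even a mild shift. If $\Sigma^{(1)}=I$, $\Sigma^{(0)}=I+(e_1e_2^\top+e_2e_1^\top)/2$ and $\beta^{(0)}=\beta^{(1)}=e_2$, then $\mathbb E[x_1y]$ differs by $1/2$ between the samples although $\delta=0$.

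This paper shows that the difficulty is governed by the quantity
$$C_\Sigma=1+\max_{j\le p}\big\|e_j^\top(\Sigma^{(1)}-\Sigma^{(0)})(\Sigma^{(1)})^{-1}\big\|_1$$
that appears in the bounds of Li et al. (2022) and Qu. For estimating a sparse $\beta^{(0)}$, He et al. (2024a) removed this factor by changing the algorithm. For estimating $\delta$, no algorithm can remove it.

Under the Gaussian model and conditions (C1)–(C3) below, there are three contributions. First, the source Lasso satisfies $\|\Sigma^{(1)}(\hat\beta^{(1)}-\beta^{(1)})\|_\infty\lesssim\sqrt{\log p/n_1}$ for every $\beta^{(1)}$ of bounded length, including dense vectors for which it is inconsistent. Second, this bound yields oracle transfer under a gap condition on $\delta$ alone. Third, under the dimension condition (C4), matching lower bounds show that the rate and the gap cannot be improved. I am not aware of earlier matching bounds for this problem with unequal unknown covariances.

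The proofs adapt known techniques. The source bound uses a leave-one-out argument in the spirit of Javanmard & Montanari (2018) and Bellec & Zhang (2022), who treat sparse vectors, and a support count as in Bickel et al. (2009). The reweighting scheme is that of Zhang (2013). The lower bound extends the hidden-correlation construction of Ren et al. (2015) and Cai & Guo (2017) to two samples under a constraint on $C_\Sigma$. Bradic et al. (2022) give related one-sample impossibility results for non-sparse models.

Section 2 presents the model, the algorithm and oracle transfer. Section 3 gives the upper and lower bounds, and Section 4 concludes. All proofs are in the appendix.

## 2 Methodology

### 2.1. Model

For the target ($k=0$) and the source ($k=1$), we observe independent samples
$$y_i^{(k)}=x_i^{(k)\top}\beta^{(k)}+\epsilon_i^{(k)},\qquad i=1,\dots,n_k,$$
where $x_i^{(k)}\sim N(0,\Sigma^{(k)})$ in $\mathbb R^p$ is independent of $\epsilon_i^{(k)}\sim N(0,\sigma_k^2)$. All parameters are unknown. For $q\in\{0,1\}$, the coefficients lie in Qu's space
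$$\Theta_q(s,h)=\{(\beta^{(0)},\delta):\|\beta^{(0)}\|_0\le s,\ \|\delta\|_q\le h\}.$$
Taking $s=p$ removes the sparsity of $\beta^{(0)}$.

Fix a constant $M\ge2$, and let $D\ge2$, which may grow with $p$. Denote by $\mathcal P_q$ the class of models with coefficients in $\Theta_q(s,h)$ that satisfy:

**(C1)** The eigenvalues of $\Sigma^{(0)},\Sigma^{(1)}$ and the variances $\sigma_0^2,\sigma_1^2$ lie in $[1/M,M]$, and $\|\beta^{(1)}\|_2\le M$.

**(C2)** $C_\Sigma\le D$.

Write $S=\operatorname{supp}(\delta)=\mathcal A^c$. Let $\mathcal P_0(\ell)$ be the subclass of $\mathcal P_0$ in which $|\delta_j|\ge\ell$ for all $j\in S$. Put $L=\log p$, with $p\ge3$, and $\lambda_k=\sqrt{L/n_k}$. The following is assumed throughout, for a small constant $c_*=c_*(M)$.

**(C3)** $n_0\le n_1$ and $n_0\le sL$. If $q=0$, then $h$ is a positive integer with $hL\le c_*n_0$. If $q=1$, then $h>0$ and $(1+h^2)L\le c_*n_0$.

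The inequality $n_0\le sL$ selects the regime in which the target-only rate $sL/n_0$ does not vanish. The cost of not knowing $\beta^{(1)}$ will be $\Delta_q^2=R_q\lambda_1^2$, where
$$R_0=\min\{hD^2,\ s,\ n_1/L\},\qquad R_1=\min\{hD/\lambda_1,\ s,\ n_1/L\}.$$
Constants $c,C$, and those implied by $\lesssim$, depend only on $M$, and also on $\gamma$ in the lower bounds. The tuning constants $A,A'$ are fixed and sufficiently large in terms of $M$.

### 2.2. Guidance from Residuals

The algorithm never fits $\beta^{(0)}$ from the target alone. Its first step uses the penalty order of Qu's Theorem 3. Its second step repeats a weighted Lasso on the target residuals, with each fit guiding the next.

**Algorithm 1**

*Input:* both samples and a penalty $\mu>0$. Set $\theta=128M\mu$.

1. Compute
$$\hat\beta^{(1)}\in\arg\min_b\Big\{\frac1{2n_1}\|y^{(1)}-X^{(1)}b\|_2^2+A\lambda_1\|b\|_1\Big\},\qquad \tilde y=y^{(0)}-X^{(0)}\hat\beta^{(1)}.$$
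2. Set $d^0=0$. For $t=1,\dots,\lceil\log_4n_0\rceil+1$, compute
$$d^t\in\arg\min_d\Big\{\frac1{2n_0}\|\tilde y-X^{(0)}d\|_2^2+\mu\sum_{j=1}^p\mathbf 1\{|d^{t-1}_j|\le\theta\}\,|d_j|\Big\}.$$

*Output:* the last iterate $\hat\delta$, and $\hat\beta^{(0)}=\hat\beta^{(1)}+\hat\delta$.

### 2.3. Oracle Transfer

Step 1 may miss most of $\beta^{(1)}$. The next lemma shows that the part it misses is nearly uncorrelated with every individual source covariate.

**Lemma 1** For every model in $\mathcal P_q$, with probability at least $1-C/p$, the error $u=\beta^{(1)}-\hat\beta^{(1)}$ satisfies
$$\|\Sigma^{(1)}u\|_\infty\lesssim\lambda_1,\qquad \|u\|_2^2\lesssim(s\lambda_1^2\wedge1)+qh\lambda_1.$$

The first bound concerns the population covariance, so it does not follow from the Lasso optimality conditions alone. Each row of $\Sigma^{(0)}(\Sigma^{(1)})^{-1}$ has $l_1$ norm at most $C_\Sigma$. Hence
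$$\|\Sigma^{(0)}u\|_\infty\lesssim D\lambda_1.\tag{1}$$
When the right side is small, the unlearned part of the source behaves like extra noise on the target.

Let $\delta^o$ be the least squares fit of $\tilde y$ on $X_S^{(0)}$, extended by zeros.

**Theorem 1** *(oracle transfer for $q=0$)* Suppose $\mu\ge A'(\lambda_0+\Delta_0)$ and $\ell\ge3\theta$. For every model in $\mathcal P_0(\ell)$, with probability at least $1-C/p$,
$$\hat\delta=\delta^o,\qquad \operatorname{supp}(\hat\delta)=S,\qquad\|\hat\delta-\delta\|_\infty\lesssim\lambda_0+\Delta_0.$$
If also $p\to\infty$, $n_0\Delta_0^2\to0$ and $S\ne\emptyset$, then for any deterministic unit vectors $\alpha\in\mathbb R^S$,
$$\frac{\alpha^\top(\hat\delta_S-\delta_S)}{\hat\tau\{\alpha^\top(X_S^{(0)\top}X_S^{(0)})^{-1}\alpha\}^{1/2}}\xrightarrow{d}N(0,1),\qquad\hat\tau^2=\frac{\|\tilde y-X^{(0)}\hat\delta\|_2^2}{n_0-|S|}.$$

No lower bound on the nonzero entries of $\beta^{(0)}$ or $\beta^{(1)}$ is needed. The variance estimated by $\hat\tau^2$ is $\sigma_0^2+O(s\lambda_1^2\wedge1)$. It reduces to the oracle noise variance when $sL=o(n_1)$.

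Since $\hat\beta^{(0)}_j-\beta_j^{(0)}=-u_j$ whenever $\hat\delta_j=\delta_j=0$, Lemma 1 also gives a version of Qu's partial sharpness for dense coefficients.

**Corollary 1** *(partial sharpness)* Under the conditions of the first part of Theorem 1, with probability at least $1-C/p$,
$$|\hat\beta_j^{(0)}-\beta_j^{(0)}|\lesssim\|(\Sigma^{(1)})^{-1}e_j\|_1\sqrt{\log p/n_1}\qquad\text{for all }j\in\mathcal A.$$

## 3 Non-Asymptotic Analysis

### 3.1. Rate of Convergence

Estimating $\delta$ requires no gap condition. Define
$$\psi_0=h\lambda_0^2+\Delta_0^2,\qquad\psi_1=h^2\wedge(h\lambda_0+\Delta_1^2).$$

**Theorem 2** *(convergence rate)* Let $\bar\delta$ minimize $\|\tilde y-X^{(0)}d\|_2$ over $\|d\|_q\le h$. For every model in $\mathcal P_q$, with probability at least $1-C/p$,
$$\|\bar\delta-\delta\|_2^2\lesssim\psi_q.$$
For $q=0$, the same bound holds for the Lasso $d^1$ of Algorithm 1 with $\mu=A'(\lambda_0+\Delta_0/\sqrt h)$.

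The estimator $\bar\delta$ does not use $s$ or $D$. It solves a convex program when $q=1$, and $d^1$ is a polynomial-time alternative when $q=0$.

### 3.2. Minimax Optimality

The lower bounds need enough coordinates to hide a weak correlation.

**(C4)** $n_0\vee R_q\le p^\gamma$ for a fixed $\gamma\in(0,1/2)$.

This holds whenever $n_1\le p^\gamma$. For $q=0$, it also holds for arbitrary $n_1$ if $n_0\vee hD^2\le p^\gamma$.

**Theorem 3** *(minimax lower bounds)* Assume (C3) and (C4), and let $p$ be sufficiently large. The infima below range over all estimators based on both samples.

(i) For $q\in\{0,1\}$,
$$\inf_{\hat\delta}\sup_{\mathcal P_q}\mathbb P\big(\|\hat\delta-\delta\|_2^2\ge c\psi_q\big)\ge1/3.$$

(ii) If $q=0$ and $\ell\le c(\lambda_0+\Delta_0)$, then
$$\inf_{\hat S}\sup_{\mathcal P_0(\ell)}\mathbb P(\hat S\ne S)\ge1/3.$$

(iii) If $q=0$, then for every $\ell>0$, even when $S$ is revealed to the estimator,
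$$\inf_{\hat\delta_1}\sup_{\mathcal P_0(\ell)}\mathbb P\big(|\hat\delta_1-\delta_1|\ge c\Delta_0\big)\ge1/3.$$

In the hard instances, many shared coefficients are too small for the source to locate. In the target, their covariates are weakly correlated with a few others. The combined effect imitates a sparse contrast, and $C_\Sigma$ limits its size.

### 3.3. Achievability of Zero-Consistency

Suppose a guidance is $o_p(\ell)$ in maximum norm on $\mathcal A$, and exceeds a fixed multiple of $\ell$ in absolute value throughout $S$ with probability tending to one. Thresholding it then recovers $S$. By Theorem 3(ii), no guidance has this property uniformly over $\mathcal P_0(\ell)$ when $\ell\le c(\lambda_0+\Delta_0)$. Theorem 1 supplies one when $\ell\ge C(\lambda_0+\Delta_0)$.

The bounds also express a form of double robustness. Either sparse coefficients or similar covariances suffice, and only the more favorable condition matters. For $q=0$, under (C3), (C4) and $p\to\infty$, put $V=\min(hD^2,s)$. Then:

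- The contrast is uniformly consistently estimable in $l_2$ if and only if $h\log p=o(n_0)$ and $V\log p=o(n_1)$.
- Under the gap condition of Theorem 1, $n_0V\log p=o(n_1)$ suffices for root-$n_0$ inference. Conversely, $n_0V\log p=O(n_1)$ is necessary for uniform root-$n_0$ consistency of even one coordinate.

For example, take $h=1$, $n_1=n_0^2$ and $s=p=n_0^5$. Both coefficient vectors may then have far more nonzero entries than there are observations. For $D\le\sqrt{n_0}$, the contrast is still estimated at the rate $\log p/n_0$, as if $\beta^{(1)}$ were known. For $D\ge n_0$, even a contrast of small constant size cannot be reliably selected.

Finally, $\Delta_q^2\le s\log p/n_1$. The term involving $D$ is therefore absorbed by the source error when the loss concerns $\beta^{(0)}$. This reconciles Theorem 3 with the $C_\Sigma$-free rates of He et al. (2024a).

## 4 Conclusion

For well-conditioned Gaussian designs and a bounded source signal, guidance does not require either regression to be learnable. Its cost beyond that of a known source is $\Delta_q^2$, which is sharp under (C3) and (C4). The analysis leaves open non-Gaussian designs, the exact rate when $s\log p<n_0$, and lower bounds beyond (C4).

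## REFERENCE

[1] Bastani, H. (2021). Predicting with Proxies: Transfer Learning in High Dimension. *Management Science*, 67(5), 2964-2984.

[2] Bellec, P. C., and C.-H. Zhang (2022). De-Biasing the Lasso with Degrees-of-Freedom Adjustment. *Bernoulli*, 28(2), 713-743.

[3] Bickel, P. J., Y. Ritov, and A. B. Tsybakov (2009). Simultaneous Analysis of Lasso and Dantzig Selector. *The Annals of Statistics*, 37(4), 1705-1732.

[4] Bradic, J., J. Fan, and Y. Zhu (2022). Testability of High-Dimensional Linear Models with Nonsparse Structures. *The Annals of Statistics*, 50(2), 615-639.

[5] Cai, T. T., and Z. Guo (2017). Confidence Intervals for High-Dimensional Linear Regression: Minimax Rates and Adaptivity. *The Annals of Statistics*, 45(2), 615-646.

[6] Cho, H., T. Kley, and H. Li (2025). Detection and Inference of Changes in High-Dimensional Linear Regression with Nonsparse Structures. *Journal of the Royal Statistical Society: Series B*.

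[7] Gao, F., and T. Wang (2022). Two-Sample Testing of High-Dimensional Linear Regression Coefficients via Complementary Sketching. *The Annals of Statistics*, 50(5), 2950-2972.

[8] He, Z., Y. Sun, J. Liu, and R. Li (2024a). TransFusion: Covariate-Shift Robust Transfer Learning for High-Dimensional Regression. *AISTATS*; arXiv:2404.01153.

[9] He, Z., Y. Sun, J. Liu, and R. Li (2024b). AdaTrans: Feature-wise and Sample-wise Adaptive Transfer Learning for High-Dimensional Regression. arXiv:2403.13565.

[10] Javanmard, A., and A. Montanari (2018). Debiasing the Lasso: Optimal Sample Size for Gaussian Designs. *The Annals of Statistics*, 46(6A), 2593-2622.

[11] Li, S., T. T. Cai, and H. Li (2022). Transfer Learning for High-Dimensional Linear Regression: Prediction, Estimation and Minimax Optimality. *Journal of the Royal Statistical Society: Series B*, 84(1), 149-173.

[12] Qu, X. (n.d.). Guided Transfer Learning for High-Dimensional Linear Regression. Manuscript, Xiamen University.

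[13] Raskutti, G., M. J. Wainwright, and B. Yu (2010). Restricted Eigenvalue Properties for Correlated Gaussian Designs. *Journal of Machine Learning Research*, 11, 2241-2259.

[14] Ren, Z., T. Sun, C.-H. Zhang, and H. H. Zhou (2015). Asymptotic Normality and Optimalities in Estimation of Large Gaussian Graphical Models. *The Annals of Statistics*, 43(3), 991-1026.

[15] Zhang, T. (2013). Multi-Stage Convex Relaxation for Feature Selection. *Bernoulli*, 19(5B), 2277-2293.

[16] Zhu, Y., and J. Bradic (2016). Two-Sample Testing in Non-Sparse High-Dimensional Linear Models. arXiv:1610.04580.

## APPENDIX

## A Technical Proofs

Let $X$ be either design, with $n$ rows and covariance $\Sigma$. By (C3), $n\ge L/c_*$. Three standard facts are used.

**(F1)** By Theorem 1 of Raskutti et al. (2010), with probability at least $1-Ce^{-cn}$, all $v\in\mathbb R^p$ satisfy
$$\|Xv\|_2/\sqrt n\ge\tfrac14\|\Sigma^{1/2}v\|_2-9\sqrt{ML/n}\,\|v\|_1.$$
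Consequently, $\|Xv\|_2^2/n\ge c\|v\|_2^2-C(L/n)\|v\|_1^2$. For $q=0$ and small $c_*$, it also follows that
$$\|X^{(0)}v\|_2^2/n_0\ge\kappa\|v\|_2^2\quad\text{whenever }\|v\|_1\le5\sqrt h\|v\|_2,\qquad\kappa=1/(64M).\tag{2}$$

**(F2)** Put $N=\lfloor n/(64L)\rfloor$. With probability at least $1-2e^{-n/64}$, all $N$-sparse $v$ satisfy
$$\|v\|_2^2/(4M)\le\|Xv\|_2^2/n\le4M\|v\|_2^2.$$
Indeed, for $|T|=N$, the singular values of $X_T\Sigma_{TT}^{-1/2}/\sqrt n$ lie within $\sqrt{N/n}+1/4$ of one, except with probability $2e^{-n/32}$. There are at most $e^{n/64}$ such sets $T$.

**(F3)** Consider a sum of at most $n$ i.i.d. products of two centered, jointly Gaussian variables with bounded variances. By Bernstein's inequality, it is within $C\sqrt{nL}$ of its mean with probability at least $1-2p^{-2}$.

For small $c_*$, the failure probabilities in (F1) and (F2) are at most $C/p$.

### A.1. The Source Fit

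**Proof of Lemma 1.** Drop the source superscripts, put $\lambda=A\lambda_1$, and let $F$ be the objective in Step 1. Choose $c_*$ after $A$, so that $\lambda\le1$ and $N\ge n/(128L)$. The constants $K,K'$ below depend on $M$ but not on $A$. Work on the event where (F1), (F2) and $\|y\|_2^2\le2(M^3+M)n$ hold.

*Step 1: a fit whose residual is independent of one column.* For each $j$, let $b^j$ minimize $F$ over the hyperplane
$$H_j=\{b:e_j^\top\Sigma(b-\beta)=0\},$$
and put $r^j=y-Xb^j$. By strict convexity of the squared loss, $r^j$ does not depend on the choice of minimizer.

The matrix $\tilde X=X-X_je_j^\top\Sigma/\Sigma_{jj}$ is independent of $X_j$. On $H_j$ we have $y-Xb=\epsilon-\tilde X(b-\beta)$. Hence $r^j$ is a function of $(\tilde X,\epsilon)$ and is independent of $X_j$. A Gaussian tail bound and a union bound give, with probability at least $1-2/p$,
$$|X_j^\top r^j|\le2\sqrt{ML}\,\|r^j\|_2\qquad\text{for all }j.$$

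The point $(e_j^\top\Sigma\beta/\Sigma_{jj})e_j$ lies in $H_j$ and has norm at most $M^3$. Comparing objective values with this point gives $\|r^j\|_2\le K\sqrt n$. Comparison with zero gives $\|y-X\hat\beta\|_2\le K\sqrt n$. For $A\ge2K\sqrt M$, we conclude that $|X_j^\top r^j|/n\le\lambda$.

*Step 2: both fits are sparse.* The optimality conditions are
$$X^\top r^j/n=\lambda z^j+\nu_j\Sigma e_j,\qquad X^\top(y-X\hat\beta)/n=\lambda\hat z,\tag{3}$$
with $z^j\in\partial\|b^j\|_1$, $\hat z\in\partial\|\hat\beta\|_1$ and $\nu_j\in\mathbb R$. The $j$th coordinate of the first equation gives $|\nu_j|\le2M\lambda$.

For any $T\subset\operatorname{supp}(b^j)$ with $|T|\le N$, (3) and (F2) imply
$$\lambda\sqrt{|T|}\le\|X_T^\top r^j\|_2/n+M|\nu_j|\le2K\sqrt M+2M^2=:K'.$$
Thus $|T|\le K'^2n/(A^2L)\le N/2$ once $A\ge16K'$. Taking $|T|=\|b^j\|_0\wedge N$ shows that $\|b^j\|_0\le N/2$. The same argument without the multiplier gives $\|\hat\beta\|_0\le N/2$.

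*Step 3: the fits are close.* Put $v=\hat\beta-b^j$, which is $N$-sparse. Subtract the equations in (3) and take the inner product with $v$. By (F2) and monotonicity of the subdifferential,
$$\frac{\|v\|_2^2}{4M}\le\frac{\|Xv\|_2^2}n=\lambda(z^j-\hat z)^\top v+\nu_je_j^\top\Sigma v\le2M^2\lambda\|v\|_2.$$
Since $b^j\in H_j$, it follows that
$$|e_j^\top\Sigma(\hat\beta-\beta)|=|e_j^\top\Sigma v|\le8M^4\lambda.$$
This holds for every $j$ and proves the first claim.

*Step 4: the $l_2$ bound.* By (F2), $\|\hat\beta\|_2\lesssim\|X\hat\beta\|_2/\sqrt n\lesssim1$, so $\|u\|_2\lesssim1$. It remains to treat the case where $s\lambda_1^2$ is below a small constant.

There is a set $T$ with $|T|\le2s$ and $\|\beta_{T^c}\|_1\le qh$. For $q=0$, take $\operatorname{supp}(\beta^{(0)})\cup S$, noting that $h\le s$ by (C3). For $q=1$, take $\operatorname{supp}(\beta^{(0)})$. By (F3), $\|X^\top\epsilon\|_\infty/n\le\lambda/2$ with probability at least $1-2/p$. The inequality $F(\hat\beta)\le F(\beta)$ then gives
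$$\|Xu\|_2^2/n+\lambda\|u\|_1\le4\lambda\big(\sqrt{2s}\|u\|_2+qh\big).$$
Combining this with (F1),
$$\|u\|_2^2\lesssim\lambda_1\big(\sqrt s\|u\|_2+qh\big)+\lambda_1^2\big(s\|u\|_2^2+qh^2\big).$$
Since $s\lambda_1^2$ is small and $qh\lambda_1\le1$, the second claim follows. □

### A.2. The Target Fit

Condition on a source sample for which Lemma 1 holds. Write $X=X^{(0)}$, $n=n_0$ and $\Sigma=\Sigma^{(0)}$. Then
$$\tilde y=X\delta+\xi,\qquad\xi=Xu+\epsilon^{(0)}.$$
The pairs $(x_i,\xi_i)$ are i.i.d. Gaussian, with $\operatorname{Var}(\xi_i)\lesssim1$ and $\operatorname{Cov}(x_i,\xi_i)=g:=\Sigma u$. By (F3), with probability at least $1-2/p$,
$$\|X^\top\xi/n-g\|_\infty\lesssim\lambda_0.\tag{4}$$
For $q=0$, Lemma 1 and (1) give
$$\|g_T\|_2\le\sqrt{2h}\,\|g\|_\infty\wedge\|g\|_2\lesssim\Delta_0\qquad\text{whenever }|T|\le2h.\tag{5}$$

**Proof of Theorem 1.** *The oracle fit.* Put $\eta=\Sigma_{SS}^{-1}g_S$ and $\xi'=\xi-X_S\eta$. By (5), $\|\eta\|_2\lesssim\Delta_0$. The vector $\xi'$ is independent of $X_S$ and has law $N(0,\tau^2I)$, where $\sigma_0^2\le\tau^2\le\sigma_0^2+M\|u\|_2^2$. Moreover,
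$$\delta_S^o-\delta_S=\eta+(X_S^\top X_S)^{-1}X_S^\top\xi'.\tag{6}$$
Gaussian tails conditional on $X_S$, together with (F2), give $\|\delta^o-\delta\|_\infty\lesssim\lambda_0+\Delta_0$ with probability at least $1-C/p$.

Let $P$ project onto the columns of $X_S$, and put
$$z=X^\top(\tilde y-X\delta^o)/n=X^\top(I-P)\xi'/n.$$
Then $z_S=0$. For $j\notin S$, replacing $X_j$ by $X_j'=X_j-X_S\Sigma_{SS}^{-1}\Sigma_{Sj}$ leaves $z_j$ unchanged. The pair $(X_j',\xi')$ is independent of $X_S$. By rotation invariance, $nz_j$ is distributed as a sum of $n-|S|$ i.i.d. Gaussian products, each with mean $g_j-\Sigma_{jS}\eta=O(\Delta_0)$. Hence (F3) gives $\|z\|_\infty\lesssim\lambda_0+\Delta_0$ with probability at least $1-2/p$.

For large $A'$, we may therefore assume
$$\|z\|_\infty\le\mu/2,\qquad\min_{j\in S}|\delta_j^o|\ge2\theta.$$

*The iteration.* Let $W_t=\{j:|d^t_j|>\theta\}$, and let $E_t$ be the symmetric difference of $W_t$ and $S$. Thus $E_0=S$. Suppose $|E_{t-1}|\le h$, and put $v=d^t-\delta^o$ and $T=S\cup W_{t-1}$, so that $|T|\le2h$. The optimality condition for $d^t$ gives
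$$\frac{\|Xv\|_2^2}n\le z^\top v+\mu\|v_{S\setminus W_{t-1}}\|_1-\mu\|v_{T^c}\|_1\le\mu\|v_{E_{t-1}}\|_1-\frac\mu2\|v_{T^c}\|_1.$$
It follows that $\|v\|_1\le3\|v_T\|_1\le5\sqrt h\|v\|_2$. By (2),
$$\|v\|_2\le\mu\sqrt{|E_{t-1}|}/\kappa=\theta\sqrt{|E_{t-1}|}/2.\tag{7}$$
Every $j\in E_t$ has $|v_j|\ge\theta$, so $|E_t|\le|E_{t-1}|/4$. Since $h<n$, the set $E_t$ is empty at $t=\lceil\log_4n\rceil$. By (7), the next iterate equals $\delta^o$. This proves the first part.

*Normality.* Consider the statistic in the theorem with $\delta^o$ in place of $\hat\delta$, centered at $\delta_S+\eta$. By (6), it has exactly Student's distribution with $n-|S|\to\infty$ degrees of freedom. By (F2) and $\tau^2\ge1/M$, its denominator is at least $c/\sqrt n$ with probability tending to one. Moving the center to $\delta_S$ therefore changes it by $O_p(\sqrt n\Delta_0)=o_p(1)$. Finally, $\mathbb P(\hat\delta=\delta^o)\to1$. □

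**Proof of Theorem 2.** For $v=\bar\delta-\delta$, optimality gives $\|Xv\|_2^2\le2\xi^\top Xv$.

If $q=0$, then $v$ is $2h$-sparse. By (2), (4) and (5), $\|v\|_2^2\lesssim(\sqrt h\lambda_0+\Delta_0)\|v\|_2$, as required.

If $q=1$, then $\|v\|_2\le\|v\|_1\le2h$. By (F1), (4) and $h\lambda_0\le1$,
$$\|v\|_2^2\lesssim h\lambda_0+\min\{h\|g\|_\infty,\ \|g\|_2\|v\|_2\}.$$
Thus $\|v\|_2^2\lesssim h\lambda_0+\min\{h\|g\|_\infty,\|g\|_2^2\}$. By (1), Lemma 1 and $\lambda_1\le\lambda_0$, this is $O(h\lambda_0+\Delta_1^2)$.

For the Lasso, put $v=d^1-\delta$. By (5), the $h$ largest entries of $g$ in absolute value have $l_2$ norm $O(\Delta_0)$, and every other entry is $O(\Delta_0/\sqrt h)$. For large $A'$, (4) therefore gives
$$|\xi^\top Xv|/n\le\tfrac\mu2\|v\|_1+\tfrac\mu2\sqrt h\|v\|_2.$$
Comparing the objective at $d^1$ and at $\delta$ yields $\|Xv\|_2^2/n+\mu\|v\|_1\le5\mu\sqrt h\|v\|_2$. So (2) applies, and $\|v\|_2\le5\mu\sqrt h/\kappa\lesssim\sqrt{\psi_0}$. □

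### A.3. Lower Bounds

Put $\varepsilon=(1-2\gamma)/144$.

**Lemma 2** Assume (C3) and $n_0\le p^\gamma$. Let $0<R\le\min(s,n_1/L,p^\gamma)$ and $r=\lceil R/D^2\rceil$. Then $r\le s/2$, and there are a model $P_*$ and a finite family of models $\{P_v\}$, all satisfying (C1) and (C2), with the following properties.

(a) Under each $P_v$, $\delta=0$ and $\|\beta^{(0)}\|_0\le s-r$.

(b) Under $P_*$, $\beta^{(1)}=0$. The contrast $\delta^*$ is positive on $\{1,\dots,r\}$ and zero elsewhere, with
$$\delta^*_1\ge\varepsilon\sqrt R\lambda_1/4,\qquad\|\delta^*\|_2\le2\varepsilon\sqrt R\lambda_1.$$

(c) The total variation distance between the law of the data under $P_*$ and the uniform mixture of its laws under the $P_v$ tends to zero as $p\to\infty$, at a rate depending only on $\gamma$.

**Proof.** *Construction.* Put $G=R\vee(n_0/L)$ and $m=\lfloor G/2\rfloor$. For small $c_*$ we have $8\le G\le\min(s,n_1/L,p^\gamma)$. Hence
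$$r\le G/4+1\le m\le s/2.$$
Define positive numbers $a,\rho$ by
$$a^2=\varepsilon m\lambda_1^2\le\varepsilon,\qquad\rho^2=\varepsilon R/m\le4\varepsilon.$$
Then $\rho\le1/6$ and $a\rho=\varepsilon\sqrt R\lambda_1$.

Let $B=\{1,\dots,r\}$, and let $w$ be the unit vector with equal positive entries on $B$. Define the $r\times r$ matrix $\Gamma$ by
$$\Gamma^{-1}=I+(e_1w^\top+we_1^\top)/4.$$
The eigenvalues of $\Gamma^{-1}$ lie in $[3/4,3/2]$. The vector $\Gamma^{-1}w=w+(e_1+w_1w)/4$ has positive entries, and its first entry is at least $1/4$. Put $\Sigma_*=\operatorname{diag}(\Gamma,I)$, and pad vectors with zeros where needed.

Choose $m$ disjoint cells in $B^c$, each of size $Q=\lfloor(p-r)/m\rfloor$. For large $p$, $Q\ge p/(2m)$. Let $v$ range over the unit vectors that have one entry $m^{-1/2}$ in each cell and are zero elsewhere. Define $P_v$ by
$$\beta^{(0)}=\beta^{(1)}=av,\qquad\Sigma^{(1)}=\Sigma_*,\qquad\Sigma^{(0)}=\Sigma_*+\rho(wv^\top+vw^\top),\qquad\sigma_0=\sigma_1=1.$$
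Define $P_*$ by $\Sigma^{(0)}=\Sigma^{(1)}=\Sigma_*$, $\beta^{(1)}=0$, and
$$\delta^*=a\rho\,\Gamma^{-1}w,\qquad\sigma_1^2=1+a^2,\qquad\sigma_0^2=1+a^2-a^2\rho^2w^\top\Gamma^{-1}w.$$

*Admissibility.* All eigenvalues and noise variances lie in $[1/2,2]$, so (C1), (a) and (b) hold. Under $P_*$, $C_\Sigma=1$.

Under $P_v$, consider the rows of $(\Sigma^{(0)}-\Sigma^{(1)})\Sigma_*^{-1}$. A row indexed by $B$ has $l_1$ norm
$$\rho\sqrt{m/r}=\sqrt{\varepsilon R/r}\le\sqrt\varepsilon D\le D-1.$$
Any other row has $l_1$ norm at most $\rho m^{-1/2}\|\Gamma^{-1}w\|_1\le\frac32\rho\sqrt{r/m}\le1$. This proves (C2).

*Indistinguishability.* Take one observation from sample $k$, and put $U=(x_B,y)$. The law of $U$ is the same under $P_*$ and every $P_v$. Indeed, $\operatorname{Cov}(x_B)=\Gamma$ and $\operatorname{Var}(y)=1+a^2$, while $\operatorname{Cov}(x_B,y)$ equals $a\rho w$ in the target and zero in the source. Its covariance matrix $\Lambda_k$ satisfies $\Lambda_k\succeq I/2$.

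In all these models, $x_{B^c}$ is standard normal. Under $P_*$ it is independent of $U$. Under $P_v$,
$$\operatorname{Cov}(x_{B^c},U)=vf_k^\top,\qquad f_0=(\rho w,a),\quad f_1=(0,a).$$
Put $t_k=f_k^\top\Lambda_k^{-1}f_k$ and $Z=t_k^{-1/2}f_k^\top\Lambda_k^{-1}U$. Then $t_0\le2(\rho^2+a^2)$ and $t_1\le2a^2$, and both are at most $1/2$.

The only difference between $P_v$ and $P_*$ is that the standard normal variables $Z$ and $v^\top x$ have correlation $\sqrt{t_k}$ under $P_v$. By Mehler's formula, the likelihood ratio of one observation is
$$\mathcal L_v=\sum_{i\ge0}t_k^{i/2}H_i(Z)H_i(v^\top x),$$
where the $H_i$ are the orthonormal Hermite polynomials. Since $0\le v^\top v'\le1$,
$$\mathbb E_*[\mathcal L_v\mathcal L_{v'}]=\sum_{i\ge0}(t_kv^\top v')^i\le\exp(2t_kv^\top v').$$

For independent uniform $v,v'$, we have $v^\top v'=J/m$ with $J\sim\operatorname{Bin}(m,1/Q)$. Using $m\ge n_0/(4L)$ and $n_0\le n_1$,
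$$\frac{2(n_0t_0+n_1t_1)}m\le\frac{4n_0\rho^2+8n_1a^2}m\le72\varepsilon L.$$
The $\chi^2$ divergence of the mixture from $P_*$ therefore satisfies
$$1+\chi^2\le\mathbb E\,p^{72\varepsilon J}\le\exp\big(mp^{72\varepsilon}/Q\big)\le\exp\big(2p^{2\gamma+72\varepsilon-1}\big)=\exp\big(2p^{\gamma-1/2}\big).$$
This tends to one, which proves (c). □

**Proof of Theorem 3.** *Terms involving $\lambda_0$.* Take $\beta^{(1)}=0$, identity covariances and unit noise variances. The source then carries no information about $\delta$.

For an integer $1\le r\le n_0/L$, form $r$ disjoint cells of size $Q=\lfloor p/r\rfloor\ge\sqrt p/2$. Consider contrasts with one entry equal to $b$ in each cell, where $0<b\le\lambda_0/5$. They are $s$-sparse by (C3). A greedy packing gives at least $(\sqrt Q/2)^r\ge p^{r/5}$ such vectors, any two of which differ in at least $r/2$ cells.

Their pairwise squared distances are at least $rb^2$, and their pairwise Kullback–Leibler divergences are at most $n_0rb^2\le rL/25$. By Fano's inequality, for large $p$ every decoder errs with average probability at least $1/2$. Hence every estimator has squared error at least $rb^2/4$ with probability at least $1/2$ under one of these models.

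For $q=0$, take $r=h$ and $b=\lambda_0/5$. This gives the term $h\lambda_0^2$ in (i). It also gives (ii) for $\ell\le\lambda_0/5$, because the supports are distinct. For $q=1$, take $r=1\vee\lfloor h/\lambda_0\rfloor$ and $b=(h\wedge\lambda_0)/5$. Then $r\le n_0/L$ and $rb\le h$, and we obtain the term $h^2\wedge h\lambda_0$.

*Terms involving $\Delta_q$.* By Lemma 2(c), for large $p$ every test between $P_*$ and $\{P_v\}$ errs with probability at least $1/3$ under one of these models. Consequently, under one of them, any given estimator of $\delta_1$ has error at least $\delta_1^*/2$ with probability at least $1/3$.

For $q=0$, take $R=R_0$. Then $r\le h$, so all the models lie in $\mathcal P_0$, and $\delta_1^*\ge\varepsilon\Delta_0/4$.

For $q=1$, take $R=R_1\wedge(h/\lambda_1)^2$. If $r=1$, then $\|\delta^*\|_1\le2\varepsilon h$. Otherwise $r\le2R/D^2$, and
$$\|\delta^*\|_1\le2\varepsilon\sqrt{rR}\,\lambda_1\le3\varepsilon R\lambda_1/D\le h.$$
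All the models thus lie in $\mathcal P_1$, and $(\delta_1^*)^2\gtrsim h^2\wedge\Delta_1^2$. For each $q$, taking the larger of the bounds from the two constructions proves (i).

For (ii) and (iii), return to $R=R_0$. Add a fixed vector $\zeta$ supported on $\{1,\dots,r\}$ to $\beta^{(0)}$ in every model of Lemma 2. The models remain in $\mathcal P_0$, by (a) and (b). The data undergo the same invertible map $y^{(0)}\mapsto y^{(0)}+X^{(0)}\zeta$ in every model, so (c) is preserved.

Take $\zeta=\ell(e_2+\dots+e_r)$, which is zero if $r=1$. For $\ell\le\varepsilon\Delta_0/4$, all the models lie in $\mathcal P_0(\ell)$, and the two hypotheses disagree on whether $1\in S$. Together with the first construction, this proves (ii).

Finally, take $\zeta=\ell(e_1+\dots+e_r)$ for any $\ell>0$. All the models lie in $\mathcal P_0(\ell)$ and have the same set $S$, while $\delta_1$ differs between the hypotheses by $\delta_1^*$. This proves (iii). □
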